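\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqdef}{\stackrel{\mbox{\upshape\tiny def.}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OD}{O_{\mathbb{D}}}
\newcommand{\Cpol}{C^\infty_{\mathrm{pol}}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\coh}[1]{\|#1\|_{\mathrm{coh}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[The Exact Cost of Sparse Wiener Chaos]{The Exact Cost of Sparse Wiener Chaos: Direct and Inverse Theorems for Payoffs and Hedges of Diffusions}
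\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many Wiener-chaos terms are needed to approximate a payoff $g(Y)$ and its hedging strategy, where $Y$ is a smooth function of the terminal value of a diffusion. Both the terms and the Gaussian coordinates may be chosen optimally. The answer depends on the model through one integer $\kappa$, the order of the first Lie bracket, in an explicit list, that acts on $Y$. For payoffs whose singularities lie where this bracket is active, the best $N$-term error is $O((\log N)^{-\kappa s})$ if and only if $g$ has Besov smoothness $s$. The error is of exact order $(\log N)^{-3}$ for an Asian call in the Black--Scholes model, and $(\log N)^{-3/2}$ for a put under stochastic volatility. A fixed basis with fixed index sets attains these rates. Under a bound on the coefficients, they cannot be improved by letting the coordinates vary with the term and with time, or by adding ridge functions. For analytic coefficients, $\kappa$ is infinite only if $Y$ is a function of finitely many Gaussian variables. As a consequence, when $\kappa$ is finite, compressibility of the hedge forces the payoff to be smooth where the bracket is active, and it fails for a generic smooth payoff.
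\end{abstract}

\maketitle

\section{Introduction}

The Cameron--Martin theorem \cite{CM} expands a square-integrable Brownian functional in products of Hermite polynomials of Gaussian coordinates. Truncated chaos expansions are used to solve forward and backward stochastic differential equations (SDEs) and to compute hedges \cite{BL,HPS,NS}. Full truncations are very large, and two remedies suggest themselves: keep only the $N$ most useful terms \cite{DeVore}, and rotate the coordinates so that fewer terms matter \cite{TG}.

Kratsios, Livieri and Schmocker \cite{KLS} recently built a theory for predictable processes on the first remedy. They call a process \emph{compressible} if its sorted coefficients in a Hermite--Haar system, the chaoslets, decay algebraically. They show that their NeuralChaos architecture inherits the resulting $N$-term rate. Their examples of compressible processes are built from their coefficients, by hand or at random. They remark that processes generated by SDEs need not be sparse, and they leave open what the $N$-term rate is for the strategies that arise in finance. This paper computes it.

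\subsection{The current state of the art}
For SDEs with smooth data, Huschto, Podolskij and Sager \cite{HPS} bound from above the error of truncating in degree and in the number of coordinates. Eigel and Miranda \cite{EM} pass from such truncations to neural networks. Algebraic best $N$-term Hermite rates are known for elliptic equations with lognormal coefficients and for related holomorphic maps \cite{BCDM,DNSZ}. In the negative direction, Adcock, Griebel and Maier \cite{AGM} show that no choice of Hermite index sets in principal-component coordinates gives an algebraic rate uniformly over a ball of Lipschitz operators. Exponential lower bounds for shallow networks are known for specially constructed functions of a growing number of variables \cite{ES,BGO}.

Lie brackets appear in neighbouring questions. Non-commuting noise limits the accuracy of time-stepping schemes \cite{CC}, and a non-vanishing magnetic field can make a stochastic oscillatory integral decay exponentially \cite{Taniguchi}. The brackets used below are those of the Goh and generalized Legendre conditions in optimal control. Agrachev \cite{Agrachev} and Baranzini \cite{Baranzini} showed that they govern the spectrum of the second variation. Their vanishing is the classical condition for linearizing a control system by a change of state variables \cite{Krener}.

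\subsection{Limitations}
These results do not give the cost of sparse chaos for a given option. An upper bound for one truncation says nothing about better truncations, and a worst-case bound over a ball says nothing about a particular element. A lower bound in one basis can disappear after a rotation: a function of $W_T$ depends on one coordinate in some bases and on infinitely many in others. What is needed is a lower bound for a single functional that holds in all bases at once, together with a matching construction.

\subsection{Our results}
Let $Y=f(X_T)$ be a non-degenerate scalar function of a smooth diffusion, let $F=g(Y)$, and let $Z$ be the integrand in the martingale representation of $F$. Section~\ref{sec:bracket} attaches to $Y$ a \emph{bracket order} $\kappa\in\{1,2,\dots,\infty\}$ and, when $\kappa<\infty$, a non-empty open set $\cO\subseteq\R$ of \emph{curved levels}.

Our main result, Theorem~\ref{thm:main}, says that approximating $F$ or $Z$ by $N$ chaos terms is as hard as approximating the univariate function $g$ with bandwidth $(\log N)^\kappa$. In particular, if the $\nu$-th derivative of $g$ jumps at a curved level, then the number of terms needed for accuracy $\varepsilon$ satisfies
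\[
\log N\asymp\varepsilon^{-\frac{2}{\kappa(2\nu+1)}} .
\]
The following cases are worked out in Section~\ref{sec:finance}. The entries are the best $N$-term errors, both for the payoff and for its hedge.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Underlying & $\kappa$ & Call or put & Digital\\ \hline
Arithmetic average in the Black--Scholes model & $2$ & $\asymp(\log N)^{-3}$ & $\asymp(\log N)^{-1}$\\
Brownian motion with non-affine drift & $2$ & $\asymp(\log N)^{-3}$ & $\asymp(\log N)^{-1}$\\
Stock with stochastic volatility & $1$ & $\asymp(\log N)^{-3/2}$ (put) & $\asymp(\log N)^{-1/2}$
\end{tabular}
\end{center}

Our second result, Theorem~\ref{thm:dichotomy}, treats $\kappa=\infty$. For analytic coefficients, $Y$ is then a function of finitely many Gaussian variables and the rate is algebraic. The Black--Scholes European call used as a test case in \cite{KLS} is of this exceptional kind.

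Finally, we draw the consequences for \cite{KLS}. The hedges in the table are not compressible, and neither is the hedge of a generic smooth payoff (Corollary~\ref{cor:compress}). NeuralChaos with deep heads nevertheless approximates the hedges in the table at polynomial cost, by a standard construction (Proposition~\ref{prop:neural}). On these problems the architecture is exponentially better than the benchmark it was designed to match.

The lower bound has three ingredients. First, after conditioning, $e^{\ii\lambda Y}$ is close to an oscillation with quadratic phase in about $\lambda^{1/\kappa}$ Gaussian variables. Such an oscillation has exponentially small correlation with every normalized stochastic exponential. Second, a dimension-free inequality (Lemma~\ref{lem:coh}) transfers this bound to every Hermite product in every basis. Third, a one-dimensional parametrix removes the error made in the quadratic approximation.

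\section{Preliminaries}

\subsection{Notation}\label{sec:notation}
\emph{Functions.} We write $\Cpol$ for the smooth functions that grow at most polynomially together with each derivative. We set $\widehat g(u)=\int e^{-\ii uy}g(y)\,\ud y$, and $\Delta_\lambda$ is the projection in $L^2(\R)$ onto the frequencies $\lambda\le|u|<2\lambda$. The Besov space $B^s_{2,\infty}$ consists of the $g\in L^2(\R)$ with $\sup_{\lambda\ge1}\lambda^s\|\Delta_\lambda g\|_{L^2}<\infty$. Positive constants $c,C$ may change from line to line.

\emph{Stochastic analysis.} Let $W$ be a $d_W$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$. Let $\mathcal H^2_T$ be the space of square-integrable predictable $\R^{d_W}$-valued processes. Put $\HH\eqdef L^2([0,T];\R^{d_W})$ and $W(h)\eqdef\int h\cdot\ud W$. For $G\in L^2(\cF_T)$, define $Z^G\in\mathcal H_T^2$ by $G=\E G+\int Z^G\cdot\ud W$. The Malliavin derivative is $D$, its adjoint is $D^*$, and $\|G\|_{n,p}\eqdef\sum_{j\le n}\|D^jG\|_{p}$, with Hilbert--Schmidt norms on tensors. The space on which all these norms are finite is $\mathbb D^\infty$. For $G\in\mathbb D^\infty$, the Clark--Ocone formula reads $Z_t^G=\E[D_tG|\cF_t]$. See \cite{Nualart} for this material.

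\emph{Orders of magnitude.} For Hilbert-valued random variables depending on parameters, $G=\OD(\rho)$ means that $\|G\|_{n,p}\le C_{n,p}\,\rho$ for all $n,p$, uniformly in the parameters. Orders multiply under products. They are preserved by $D$, by deterministic contractions, and by conditioning on a family of Wiener integrals. If $G_t=\OD(\rho(t))$, then $t\mapsto G_t$ is $\OD(\|\rho\|_{L^2})$ as an element of $L^2([0,T])$, by Minkowski's inequality. For adapted $G$ the same holds for $\int G_t\,\ud W_t$, by the continuity of $D^*$.

\subsection{Diffusions and payoffs}
Let $X$ solve, in $\R^{d_X}$,
\[
\ud X_t=b(X_t)\,\ud t+\sum_{i=1}^{d_W}V_i(X_t)\,\ud W^i_t,\qquad X_0=x_0,
\]
and put $Y\eqdef f(X_T)$. The following is assumed throughout.

\begin{assumption}\label{ass}
The fields $b,V_1,\dots,V_{d_W}$ are smooth with bounded derivatives of every positive order. The real-valued function $f$ is in $\Cpol$, and $|DY|_\HH^{-1}\in L^p$ for every $p<\infty$.
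\end{assumption}

For $G\in\mathbb D^\infty$, let $p_G$ be the density of the measure $A\mapsto\E[G\mathbf 1_A(Y)]$. Put $\mathcal TG\eqdef D^*(G\,DY/|DY|^2)$. Integration by parts gives $p_G^{(n)}(y)=(-1)^n\E[\mathbf 1_{\{Y>y\}}\mathcal T^{n+1}G]$, as in \cite[Section 2.1]{Nualart}. Since $\mathcal T^{n+1}G$ is centred and $Y$ has all moments,
\begin{equation}\label{eq:density}
\|p_G\|_\infty\le C\|G\|_{1,2},\qquad\text{and}\qquad G\mapsto p_G\text{ is continuous from }\mathbb D^\infty\text{ to }\mathcal S(\R),
\end{equation}
where $\mathcal S$ is the Schwartz space.

A \emph{payoff} is a real function $g$ with $(1+|y|)^{-n}g\in L^2(\R)$ for some $n$. We write $F\eqdef g(Y)$, which is square-integrable by \eqref{eq:density}, and we call $Z\eqdef Z^F$ its \emph{hedge}. A payoff has a \emph{kink of order $\nu\in\{0,1,\dots\}$ at $K$} if
\begin{equation}\label{eq:kink}
g(y)=g_0(y)+\gamma(y)(y-K)^\nu\mathbf 1_{\{y>K\}},\qquad g_0\in\Cpol,\quad\gamma\in C_c^\infty(\R),\quad\gamma(K)\ne0 .
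\end{equation}
Digitals have $\nu=0$. Calls and puts have $\nu=1$.

\subsection{Two measures of sparsity}\label{sec:sparsity}
Let $h_n$ be the normalized Hermite polynomials. A \emph{Hermite product} is a random variable $\prod_{j=1}^nh_{\alpha_j}(W(e_j))$ with $e_1,\dots,e_n$ orthonormal in $\HH$. The Hermite products formed from one orthonormal basis of $\HH$ make up a \emph{Hermite basis} of $L^2(\cF_T)$.

\begin{definition}[Best $N$-term error in the best basis]
For $G\in L^2(\cF_T)$ and $U\in\mathcal H_T^2$, set
\[
\sigma_N(G)\eqdef\inf\Big\|G-\sum_{n=1}^Nc_nH_n\Big\|_2,\qquad
\sigma_N(U)\eqdef\inf\Big\|U-\sum_{n=1}^Nc_n(\cdot)H_n\Big\|_{\mathcal H^2_T}.
\]
The infima run over all Hermite bases and all $H_1,\dots,H_N$ in the chosen basis. In the first, $c_n\in\R$. In the second, $c_n\in\HH$ and the sum must be predictable.
\end{definition}

Our lower bounds hold for a larger class of approximants. An \emph{atom} is either a Hermite product or a ridge function $\rho(W(e))$ with $|e|=1$ and $\|\rho(W(e))\|_2=1$. Let $\|G\|_{\mathcal A}$ be the infimum of $\sum|c_n|$ over all representations of $G$ as a finite combination $\sum c_nA_n$ of atoms. Different atoms may use unrelated coordinates.

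\begin{definition}[Error with an atomic budget]
Set $\sigma_N^*(G)\eqdef\inf\{\|G-G'\|_2:\|G'\|_{\mathcal A}\le N\}$. Let $\sigma^*_N(U)$ be the distance in $L^2(\Omega\times[0,T])$ from $U$ to the set of processes $U'$, adapted or not, such that $\sum_i\|U_t'^{\,i}\|_{\mathcal A}\le\ell(t)$ for some function $\ell$ with $\int_0^T\ell\le N$.
\end{definition}

Replacing the $c_n$ by Fourier coefficients and using Cauchy--Schwarz shows that
\begin{equation}\label{eq:compare}
\sigma_N^*(G)\le\sigma_N(G)\quad\text{and}\quad\sigma_N^*(U)\le\sigma_N(U)\qquad\text{for all large }N.
\end{equation}
A sum of $N$ chaoslets is admissible for $\sigma_N(U)$. Hence a process that is $S$-compressible in the sense of \cite[Definition 2.1]{KLS}, with $S>1/2$, satisfies $\sigma_N(U)=O(N^{1/2-S})$.\footnote{The chaoslet family as printed in \cite{KLS} is not total, since $\mathbf 1_{(T/2,T]}W^1_{T/2}$ is orthogonal to it. Our lower bounds do not exploit this. Through $\sigma_N^*$, they apply to every orthonormal system whose elements are a function of time multiplied by a Hermite product.}

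\section{The bracket order}\label{sec:bracket}

Let $V_0\eqdef b-\frac12\sum_i(\partial V_i)V_i$ be the Stratonovich drift, and write $[U,V]\eqdef(\partial V)U-(\partial U)V$. Let $J_t\eqdef\partial X_t/\partial x_0$ and $\pi\eqdef\partial f(X_T)J_T$. For a vector field $U$, put
\[
U^\sharp_t\eqdef\pi J_t^{-1}U(X_t).
\]
This is the sensitivity of $Y$ to a displacement of the state along $U$ at time $t$. In particular, $D^i_tY=(V_i)^\sharp_t$. Define $U_{i,0}\eqdef V_i$ and $U_{i,n+1}\eqdef[V_0,U_{i,n}]$.

\begin{definition}[Bracket order and curved levels]
For $k\ge1$ and $1\le i,j\le d_W$, let $B_t^{k,ij}\eqdef[V_j,U_{i,k-1}]^\sharp_t$. The \emph{bracket order} $\kappa$ is the least $k$ for which some $B^{k,ij}$ is not the zero process. If there is no such $k$, then $\kappa\eqdef\infty$. For $\kappa<\infty$, the set of \emph{curved levels} is
\[
\cO\eqdef\big\{y\in\R:\ p_{(B_t^{\kappa,ij})^2}(y)>0\text{ for some }t,i,j\big\}.
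\]
\end{definition}

Thus $y$ is curved if $Y$ has positive density at $y$ and the bracket does not vanish conditionally on $Y=y$. The set $\cO$ is open by \eqref{eq:density}. It is non-empty because $\int p_G=\E G$.

The role of $\kappa$ is that $Y$ has curvature of order $m^{-\kappa}$ in about $m$ orthogonal directions, and is nearly quadratic in them. To state this, call a closed subspace $E\subseteq\HH$ \emph{$(\tau,k)$-oscillating} if there is a family of non-overlapping intervals of length $\tau$ with the following property. Every element of $E$ vanishes off their union and is orthogonal, on each of them, to all polynomials of degree less than $k$. Let $P_E$ be the orthogonal projection onto $E$, and put $\nabla_E^n\eqdef P_E^{\otimes n}D^n$.

\begin{proposition}[Fine-scale structure of $Y$]\label{prop:structure}\hfill
\begin{enumerate}
\item[(i)] Let $k\le\kappa$ be a positive integer. Uniformly over $(\tau,k)$-oscillating spaces $E$,
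\[
\nabla_EY=\OD(\tau^{k-1/2}),\qquad\nabla_E^3Y=\OD(\tau^k).
\]
\item[(ii)] Let $\kappa<\infty$, let $I\subseteq[0,T]$ be an interval, and put $\Gamma\eqdef\int_IB_t^{\kappa,ij}\,\ud t$ and $\tau\eqdef|I|/m$. There are a constant $c_0\ne0$ and, for each $m$, orthonormal families $(e_l)_{l=1}^m$ and $(e'_l)_{l=1}^m$ with the following properties. Their joint span $E$ is $(\tau,\kappa)$-oscillating and has an orthonormal basis of functions bounded by $C\sqrt m$. Moreover,
\[
c_0\tau^{1-\kappa}\sum_{l=1}^mD^2Y(e_l,e_l')=\Gamma+\OD(\tau^{1/2}),\qquad\nabla_E\Gamma=\OD(\tau^{1/2}).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

\section{Main Results}

\subsection{Exact non-linear approximation rates}

\begin{theorem}[The cost of sparse Wiener chaos]\label{thm:main}
Suppose that $\kappa<\infty$. Let $g=g_0+g_1$, where $g_0\in\Cpol$ and $g_1\in L^2(\R)$ has compact support in $\cO$. Let $\mathfrak e_N$ be any one of the sequences $\sigma_N(F)$, $\sigma_N^*(F)$, $\sigma_N(Z)$, $\sigma^*_N(Z)$, and let $s>0$.
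\begin{enumerate}
\item[(i)] $\mathfrak e_N=O((\log N)^{-\kappa s})$ if and only if $g_1\in B^s_{2,\infty}$.
\item[(ii)] If $\|\Delta_\lambda g_1\|_{L^2}\asymp\lambda^{-s}$ as $\lambda\to\infty$, then $\mathfrak e_N\asymp(\log N)^{-\kappa s}$ as $N\to\infty$.
\end{enumerate}
In particular, $\mathfrak e_N\asymp(\log N)^{-\kappa(\nu+1/2)}$ for every payoff with a kink of order $\nu$ at a curved level.
\end{theorem}

The theorem follows from two estimates, each of which holds in greater generality.

\begin{proposition}[Direct estimate]\label{prop:direct}
Let $k\le\kappa$ be a positive integer, let $s>0$, and let $g\in\Cpol+B^s_{2,\infty}$. Then
\[
\sigma_N(F)+\sigma_N(Z)\le C(\log N)^{-ks}\qquad\text{for all }N\ge2.
\]
The bound is attained with a basis and index sets that depend only on $k,s,N,T$ and $d_W$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:direct}.
\end{proof}

\begin{proposition}[Inverse estimate]\label{prop:inverse}
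Let $\kappa<\infty$, let $g$ be any payoff, let $\omega\in C_c^\infty(\cO)$ be real-valued, and let $q\ge1$ be an integer. There is $C$ such that, for all $N\ge2$ and all $\lambda\ge C(\log N)^\kappa$,
\[
\|\Delta_\lambda(\omega g)\|_{L^2}\le C\min\{\sigma_N^*(F),\sigma_N^*(Z)\}+C\lambda^{-q}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:inverse}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Proposition~\ref{prop:direct} and \eqref{eq:compare}. For the rest, apply Proposition~\ref{prop:inverse} with $q>s$ and with $\omega=1$ on the support of $g_1$. Since $\omega g_0\in C_c^\infty$, we obtain
\[
\|\Delta_\lambda g_1\|_{L^2}\le C'(\mathfrak e_N+\lambda^{-q})
\]
for large $N$ and $\lambda\ge C(\log N)^\kappa$. Taking the largest admissible $N$ for a given $\lambda$ proves the converse in (i). Taking $\lambda=C(\log N)^\kappa$ proves the lower bound in (ii).

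In \eqref{eq:kink} we may shrink the support of $\gamma$ into $\cO$ by changing $g_0$. The singular part then satisfies $|\widehat g_1(u)|\sim\nu!\,|\gamma(K)|\,|u|^{-\nu-1}$, so (ii) applies with $s=\nu+1/2$.
\end{proof}

\subsection{The exceptional case, and deep networks}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Suppose in addition that $b,V_1,\dots,V_{d_W}$ are real-analytic. Then exactly one of the following holds.
\begin{enumerate}
\item[(i)] $\kappa<\infty$. For a non-empty open set of strikes $K$, the least number of chaos terms that approximate $(Y-K)_+$ within $\varepsilon$ is $\exp(\Theta(\varepsilon^{-2/(3\kappa)}))$.
\item[(ii)] $\kappa=\infty$, and $Y$ is a function of at most $d_X$ Wiener integrals. For every $s>0$ and $g\in\Cpol+B^s_{2,\infty}$, we have $\sigma_N(F)+\sigma_N^*(Z)=O(N^{-s/(2d_X)})$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rest}.
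\end{proof}

Recall from \cite[Section 3]{KLS} that a NeuralChaos model on a grid $(t_l)$ is a process $\sum_l\mu_l(t)\varphi_l$. The head $\varphi_l$ is a ReLU network applied to linear features of $W_{t_0},\dots,W_{t_l}$. The mask $\mu_l$ is a ReLU network in $t$ multiplied by a threshold of adjustable steepness that vanishes before $t_l$.

\begin{proposition}[Deep heads have polynomial cost]\label{prop:neural}
Let $g$ be as in \eqref{eq:kink}. For every $\varepsilon\in(0,1)$ there is a NeuralChaos model with at most $C\varepsilon^{-20}$ non-zero parameters that is within $\varepsilon$ of $Z$ in $\mathcal H^2_T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rest}.
\end{proof}

We have not optimized the exponent. Depth is needed here unless the weights are huge. Indeed, a one-hidden-layer head $\sum_nc_n\operatorname{ReLU}(W(w_n)+b_n)$ has atomic norm at most $\sum_n|c_n|(|w_n|_\HH+|b_n|)$. By Theorem~\ref{thm:main}, a model with such heads and bounded masks needs exponential size or exponentially large weights when the kink is at a curved level.

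\section{Implications for compressibility and mathematical finance}\label{sec:finance}

\subsection{Compressible hedges are rare}
In \cite{KLS}, compressibility is shown to hold almost surely for certain random chaoslet series. Among hedges the picture is different.

\begin{corollary}\label{cor:compress}
Let $\kappa<\infty$. Say that $g$ has a sparse hedge if $\sigma_N^*(Z)=O(N^{-a})$ for some $a>0$. This holds in particular if $Z$ is $S$-compressible with $S>1/2$.
\begin{enumerate}
\item[(i)] A payoff with a sparse hedge agrees almost everywhere on $\cO$ with a $C^\infty$ function.
\item[(ii)] The payoffs with a sparse hedge form a meagre subset of the Fr\'echet space $C_b^\infty(\R)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:inverse}, a sparse hedge forces $\omega g\in B^s_{2,\infty}$ for all $s$ and all $\omega\in C_c^\infty(\cO)$. This proves (i).

For (ii), consider the condition that $\sigma_N^*(Z)\le nN^{-1/n}$ for all $N$. It is preserved under uniform limits of payoffs, because $\sigma_N^*$ is the distance to a fixed set. It therefore defines a closed set $\mathcal C_n\subseteq C_b^\infty(\R)$. Suppose that $\mathcal C_n$ has an interior point $g_0$. Then it contains every element of $C_b^\infty(\R)$ that is close to $g_0$ in some $C^r$ norm. By mollification, the condition holds for a payoff \eqref{eq:kink} with $\nu=r+1$, $K\in\cO$ and $\gamma$ small. This contradicts Theorem~\ref{thm:main}. Hence $\bigcup_n\mathcal C_n$ is meagre.
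\end{proof}

\subsection{Asian options in the Black--Scholes model}
Let $\ud S_t=rS_t\,\ud t+\sigma S_t\,\ud W_t$ with $\sigma,S_0>0$. For $Y=S_T$ the fields $V_0$ and $V_1$ commute, so $\kappa=\infty$.

Now let $Y=T^{-1}\int_0^TS_t\,\ud t$, and add the running integral divided by $T$ as a second state variable $x_2$. Assumption~\ref{ass} holds because $D_tY\ge\sigma(1-t/T)\min S$. With one Brownian motion, $B^1=0$. Next,
\[
[V_1,[V_0,V_1]]=-\sigma^2T^{-1}x_1\,\partial_{x_2},\qquad\text{so}\qquad B_t^{2}=-\sigma^2S_t/T.
\]
Hence $\kappa=2$. Given the bridge $(W_t-tW_T/T)_{t\le T}$, the average $Y$ is a smooth function of $W_T$ with positive derivative and range $(0,\infty)$. By Fatou's lemma its density is positive on $(0,\infty)$. Since $B_0^2$ is a non-zero constant, every positive strike is curved. The Asian call and its hedge therefore need $\exp(\Theta(\varepsilon^{-1/3}))$ terms.

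\subsection{Non-linear drift}
Let $\ud X_t=b(X_t)\,\ud t+\ud W_t$ in one dimension, with $b$ not affine, and let $Y=X_T$. Then $D_tY=J_TJ_t^{-1}$ is bounded below by a positive constant, and $B^2_t=-J_TJ_t^{-1}b''(X_t)$. The transition densities of $X$ are continuous and positive, so $\kappa=2$ and $\cO=\R$.

\subsection{Stochastic volatility}
Let $v\in C_b^\infty(\R)$ be non-constant with $\inf v>0$. Let $|\varrho|<1$ and $\bar\varrho\eqdef\sqrt{1-\varrho^2}$. Consider the log-price $L$ given by
\[
\ud L_t=-\tfrac12v(R_t)^2\,\ud t+v(R_t)(\bar\varrho\,\ud W^1_t+\varrho\,\ud W_t^2),\qquad\ud R_t=-R_t\,\ud t+\ud W_t^2,
\]
and let $Y=L_T$. Then $D^1_tY=\bar\varrho\,v(R_t)$ is bounded below, and $[V_2,V_1]^\sharp_t=\bar\varrho\,v'(R_t)$. Hence $\kappa=1$. Given $W^2$, the variable $Y$ is a non-degenerate Gaussian, so $\cO=\R$. For every strike, the put $(e^K-e^Y)_+$ and its martingale integrand need $\exp(\Theta(\varepsilon^{-2/3}))$ terms.

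\section{Conclusion}
For payoffs that are singular at curved levels, $N$ chaos terms resolve the frequencies of $g$ up to order $(\log N)^\kappa$ and no further. Choosing the terms and the coordinates adaptively improves only the constant.

Several questions remain open. We do not determine the exact rate for $C^\infty$ payoffs, or for singularities outside $\cO$. Our assumptions exclude square-root and rough volatility. The lower bound for non-orthogonal atoms requires a bound on the coefficients, although the lower bound for $\sigma_N$ does not. Finally, we do not determine the best polynomial exponent for deep networks.

\appendix

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Call a process \emph{regular} if it has the form $a_t=\varphi(X_t,J_t,J_t^{-1})$ with $\varphi\in\Cpol$. By It\^o's formula, a regular process has regular drift and diffusion coefficients. The standard estimates for smooth flows \cite[Chapter V]{IW} give
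\begin{equation}\label{eq:reg1}
a_t=\OD(1),\qquad a_t-a_r=\OD(|t-r|^{1/2}).
\end{equation}
The same estimates hold when $\varphi$ also depends on $\partial J_t/\partial x_0$. For $r\le t$ we have $D_r^iX_t=J_tJ_r^{-1}V_i(X_r)$. Differentiating this identity in $x_0$ shows that $D_ra_t$ is a finite sum of products of one such process at time $t$ and one at time $r$. Therefore
\begin{equation}\label{eq:reg2}
D_ra_t=\OD(1),\qquad D_ra_t-D_{r'}a_t=\OD(|r-r'|^{1/2})\quad\text{for }r,r'\le t,
\end{equation}
while $D_ra_t=0$ for $r>t$. Note that $\pi$ is the value at $T$ of a regular process.

For a smooth vector field $U$, It\^o's formula gives \cite[Section 2.3]{Nualart}
\begin{equation}\label{eq:pullback}
\ud\big(J_t^{-1}U(X_t)\big)=J_t^{-1}[V_0,U](X_t)\,\ud t+\sum_jJ_t^{-1}[V_j,U](X_t)\circ\ud W_t^j .
\end{equation}
Suppose that $[V_j,U]^\sharp=0$ for all $j\ge1$. Then $\pi$ annihilates each trapezoidal sum for the Stratonovich integrals in \eqref{eq:pullback}, and hence the integrals themselves. So $U^\sharp$ is differentiable in $t$, with derivative $[V_0,U]^\sharp$. It follows that, for $k\le\kappa$,
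\begin{equation}\label{eq:smoothgrad}
\partial_t^{k-1}D^i_tY=G_t\eqdef\pi M_t,\qquad M_t\eqdef J_t^{-1}U_{i,k-1}(X_t).
\end{equation}
The process $M$ is regular. Write its It\^o decomposition as $\ud M=\beta\,\ud t+\sum_j\alpha^j\,\ud W^j$. By \eqref{eq:pullback}, $\pi\alpha_t^j=B^{k,ij}_t$. For $t_0\le t$, the increment $M_{t_0,t}\eqdef M_t-M_{t_0}$ satisfies
\begin{equation}\label{eq:DM}
DM_{t_0,t}=\mathbf 1_{[t_0,t]}\,\alpha+\sum_j\int_{t_0}^tD\alpha^j_r\,\ud W_r^j+\int_{t_0}^tD\beta_r\,\ud r .
\end{equation}

\begin{proof}[Proof of (i)]
Write $\nabla=\nabla_E$. We first show that every regular process satisfies
\begin{equation}\label{eq:nablaa}
\nabla a_t=\OD(\tau^{1/2}),\qquad\text{and hence}\qquad\nabla^2a_t=\OD(\tau^{1/2}).
\end{equation}
On each interval of the family, subtract from $r\mapsto D_ra_t$ its value at the left endpoint. This does not change the projection onto $E$. By \eqref{eq:reg2}, the difference is $\OD(1)$ on the at most two intervals containing $t$, and $\OD(\tau^{1/2})$ on the others. This proves \eqref{eq:nablaa}.

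Let $t$ lie in an interval $[t_0,t_0+\tau]$ of the family. Project \eqref{eq:DM} onto $E$ and apply $\nabla$ again. Two of the resulting terms are projections of $r\mapsto\mathbf 1_{[t_0,t]}(r)\nabla\alpha_r$. The others are $\sum_j\int_{t_0}^t\nabla^2\alpha^j\,\ud W^j$ and $\int_{t_0}^t\nabla^2\beta\,\ud r$. By \eqref{eq:nablaa}, all are $\OD(\tau)$, so $\nabla^2M_{t_0,t}=\OD(\tau)$. Each of $M_{t_0,t}$, $\nabla M_{t_0,t}$, $\nabla\pi$ and $\nabla^2\pi$ is $\OD(\tau^{1/2})$. Leibniz's rule now gives
\[
G_t-G_{t_0}=\OD(\tau^{1/2}),\qquad\nabla^2(G_t-G_{t_0})=\OD(\tau).
\]
By \eqref{eq:smoothgrad}, on this interval $D_t^iY$ is a polynomial of degree less than $k$ plus the $(k-1)$-fold integral $\mathcal R^i_t$ of $G-G_{t_0}$ from $t_0$. Thus $\mathcal R_t=\OD(\tau^{k-1/2})$ and $\nabla^2\mathcal R_t=\OD(\tau^k)$. Set $\mathcal R=0$ off the intervals. Then $\nabla Y=P_E\mathcal R$, and both claims follow.
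\end{proof}

\begin{proof}[Proof of (ii)]
Take $k=\kappa$. Let $\eta$ be the $\kappa$-th derivative of a non-zero function in $C_c^\infty(0,1)$. Divide $I$ into $m$ equal intervals with left endpoints $t_l$, and set
\[
e_l(t)\eqdef c_1\tau^{-1/2}\eta^{(\kappa-1)}\Big(\frac{t-t_l}\tau\Big)\mathbf e_i,\qquad
e'_l(t)\eqdef c_2\tau^{-1/2}\eta'\Big(\frac{t-t_l}\tau\Big)\mathbf e_j .
\]
Here $\mathbf e_i,\mathbf e_j$ are coordinate vectors of $\R^{d_W}$, and $c_1,c_2$ are normalizing constants. The span $E$ is $(\tau,\kappa)$-oscillating. It is an orthogonal sum of rescaled copies of one space of smooth functions of dimension at most two, so it has the required basis.

Write $\eta_l(t)\eqdef\eta((t-t_l)/\tau)$. Integration by parts, \eqref{eq:smoothgrad} and $\int\eta=0$ give
\[
\langle DY,e_l\rangle=(-1)^{\kappa-1}c_1\tau^{\kappa-3/2}\int\pi M_{t_l,t}\,\eta_l(t)\,\ud t .
\]
We differentiate in the direction $e_l'$. By \eqref{eq:reg2}, $\langle Da_t,e_l'\rangle=\OD(\|e_l'\|_{L^1})=\OD(\tau^{1/2})$ for every regular process. So the derivative of $\pi$ and the two integrals in \eqref{eq:DM} contribute $\OD(\tau)$. For $t\in[t_l,t_l+\tau]$ we obtain
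\[
\langle D(\pi M_{t_l,t}),e_l'\rangle
=c_2\tau^{1/2}\int_{t_l}^tB_r^{\kappa,ij}\,\eta_l'(r)\,\ud r+\OD(\tau)
=c_2\tau^{1/2}B_{t_l}^{\kappa,ij}\,\eta_l(t)+\OD(\tau).
\]
Therefore
\[
D^2Y(e_l,e_l')=(-1)^{\kappa-1}c_1c_2\|\eta\|_{L^2}^2\,\tau^\kappa B^{\kappa,ij}_{t_l}+\OD(\tau^{\kappa+1/2}).
\]
Sum over $l$, and use $\tau\sum_lB^{\kappa,ij}_{t_l}=\Gamma+\OD(\tau^{1/2})$, which follows from \eqref{eq:reg1}. This gives the first estimate. The second follows from \eqref{eq:nablaa}, since $B_t^{\kappa,ij}=\pi\alpha_t^j$.
\end{proof}

\section{Proof of Proposition~\ref{prop:direct}}\label{app:direct}

Step 1 builds an index set of size $e^{Cm}$. Step 2 shows that it resolves the frequencies of $g$ up to $m^k$. Step 3 passes to the hedge.

Write $g=g_0+g_1$ with $g_0\in\Cpol$ and $g_1\in B^s_{2,\infty}$. For $\lambda\ge1$, let $g_{<\lambda}$ be the part of $g_1$ with frequencies $|u|<\lambda$, and put $G\eqdef(g_0+g_{<\lambda})(Y)$. By \eqref{eq:density} and dyadic summation, for every integer $r>s$,
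\begin{equation}\label{eq:lowpass}
\|F-G\|_2\le C\lambda^{-s},\qquad\|g_{<\lambda}^{(r)}\|_{L^2}\le C\lambda^{r-s}.
\end{equation}

\subsection{Step 1 -- The index set}
We use Alpert's multiwavelets \cite{Alpert}. Let $\mathcal V_n\subset\HH$ consist of the functions that are polynomials of degree less than $k$ on each dyadic interval of length $T2^{-n}$. Level $0$ is an orthonormal basis of $\mathcal V_0$. Level $n\ge1$ is an orthonormal basis of $\mathcal V_n\ominus\mathcal V_{n-1}$, with $kd_W$ functions supported on each dyadic interval of length $T2^{1-n}$. Let $P_n$ be the projection onto level $n$. By Proposition~\ref{prop:structure}(i),
\begin{equation}\label{eq:level}
P_nDY=\OD(2^{-n(k-1/2)}).
\end{equation}
Let $m=2^L$. Give each basis function $e$ of level $n$ the weight
\[
w_e=w_n\eqdef\begin{cases}2^{2k(n-L)},&n\le L,\\1+n-L,&n>L,\end{cases}
\qquad\text{and set}\qquad\Lambda\eqdef\Big\{\alpha:\ w\cdot\alpha=\sum_ew_e\alpha_e\le m\Big\}.
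\]
The set $\Lambda$ is downward closed, and its elements have degree at most $m^{2k+1}$. Since $\#\Lambda\le e^m\sum_\alpha e^{-w\cdot\alpha}$,
\begin{equation}\label{eq:count}
\log\#\Lambda\le m-\sum_e\log(1-e^{-w_e})\le m+C\sum_{n\le L}2^n(1+L-n)+C\sum_{n>L}2^ne^{L-n}\le Cm .
\end{equation}

\subsection{Step 2 -- The payoff}
Fix an integer $r\ge2ks$ and take $\lambda=m^k$. Let $G_\alpha$ be the Hermite coefficients of $G$, and let $G_\Lambda$ be its truncation to $\Lambda$. Put $v_e\eqdef\max\{w_e,w_e^r\}$. For a $j$-tensor $A$, put
\[
|A|_v^2\eqdef\sum_{e_1,\dots,e_j}v_{e_1}\cdots v_{e_j}A(e_1,\dots,e_j)^2 .
\]
We claim that
\begin{equation}\label{eq:moment}
m^r\|G-G_\Lambda\|_2^2\le\sum_\alpha(w\cdot\alpha)^rG_\alpha^2\le C\sum_{j=1}^r\E|D^jG|_v^2 .
\end{equation}
The first inequality is immediate. For the second, regard $\alpha$ as a set of labelled particles, $\alpha_e$ of which have type $e$. Then $(w\cdot\alpha)^r$ is the sum, over $r$-tuples of particles, of the product of their $w$-weights. Grouping repeated particles bounds this by $C$ times the sum, over $j\le r$ and $j$-tuples of distinct particles, of the product of their $v$-weights. On the other hand, $\E[D^jG(e_1,\dots,e_j)^2]$ is the sum over $\alpha$ of $G_\alpha^2$ times the number of tuples of distinct particles of types $e_1,\dots,e_j$. This proves \eqref{eq:moment}.

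We have $v_{e_1}\cdots v_{e_j}\le\sum_iv_{e_i}^j$, and $D^jY$ is symmetric. So each $|D^jY|_v^2$ with $1\le j\le r$ is at most
\[
\Theta\eqdef\sum_{j=1}^rj\sum_nv_n^j\,|D^{j-1}P_nDY|^2 .
\]
Now $v_n^j\le2^{2k(n-L)}$ for $n\le L$, and $v_n^j\le(1+n-L)^{r^2}$ for $n>L$. Hence \eqref{eq:level} gives $\Theta=\OD(m^{1-2k})$. The norm $|\cdot|_v$ is multiplicative on tensor products. By the chain rule, \eqref{eq:density} and Plancherel's theorem,
\[
\E|D^jG|_v^2\le C+C\sum_{i=1}^r\E\big[g_{<\lambda}^{(i)}(Y)^2\,\Theta^i\big]
\le C+C\sum_{i=1}^rm^{(1-2k)i}\|g_{<\lambda}^{(i)}\|_{L^2}^2
\le C+Cm^{(1-2k)r}\|g^{(r)}_{<\lambda}\|_{L^2}^2 .
\]
Combining this with \eqref{eq:lowpass} and \eqref{eq:moment}, we get
\begin{equation}\label{eq:trunc}
\|G-G_\Lambda\|_2\le C(m^{-r/2}+\lambda^{-s})\le Cm^{-ks}.
\end{equation}
Choosing $m\asymp\log N$ in \eqref{eq:count} proves the bound on $\sigma_N(F)$.

\subsection{Step 3 -- The hedge}
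Let $\delta=T2^{-n}$ and $t_l=l\delta$. Let $\mathcal P_n$ be the orthogonal projection in $\mathcal H^2_T$ onto the processes that are constant and $\cF_{t_l}$-measurable on each $(t_l,t_{l+1}]$. For $A\in L^2(\cF_T)$, It\^o's isometry gives, on this interval,
\begin{equation}\label{eq:simple}
\mathcal P_nZ^A=\delta^{-1}\E\big[A\,(W_{t_{l+1}}-W_{t_l})\,\big|\,\cF_{t_l}\big].
\end{equation}

\begin{lemma}[Time regularity]\label{lem:time}
For all $\lambda\ge1$ and $n\ge0$,
\[
\|Z^G-\mathcal P_nZ^G\|_{\mathcal H^2_T}\le C\big(1+\|g_{<\lambda}'\|_{L^2}\big)(n+1)2^{-n/2}.
\]
\end{lemma}
\begin{proof}
Put $\ell\eqdef C(1+\|g'_{<\lambda}\|_{L^2})$. By \eqref{eq:density} and \eqref{eq:reg1}, $\|D_tG\|_2\le\ell$ and $\|D_tG-D_{t'}G\|_2\le\ell|t-t'|^{1/2}$. The operators $d_l\eqdef\E[\,\cdot\,|\cF_{t_{l+1}}]-\E[\,\cdot\,|\cF_{t_l}]$ are mutually orthogonal projections. For $t\in(t_l,t_{l+1}]$,
\[
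\big\|Z_t^G-\E[D_{t_l}G|\cF_{t_l}]\big\|_2\le\ell\delta^{1/2}+\|d_lD_{t_l}G\|_2 .
\]
Let $t_l^j$ be $t_l$ rounded down to a multiple of $T2^{-j}$, and write $D_{t_l}G=D_0G+\sum_{j=1}^n(D_{t_l^j}G-D_{t_l^{j-1}}G)$. As a function of $l$, the $j$-th difference is constant on each of $2^j$ blocks, and its squared norm is at most $\ell^2T2^{-j}$. Hence
\[
\sum_l\big\|d_l(D_{t_l^j}G-D_{t_l^{j-1}}G)\big\|_2^2\le\ell^2T.
\]
By the triangle inequality, $(\sum_l\|d_lD_{t_l}G\|_2^2)^{1/2}\le C\ell(n+1)$. Integrating in $t$ proves the lemma.
\end{proof}

Since $\|g_{<\lambda}'\|_{L^2}\le C\lambda$, we can choose $n=O(\log m)$ so that the bound in Lemma~\ref{lem:time} is at most $Cm^{-ks}$. By \eqref{eq:lowpass} and \eqref{eq:trunc}, the predictable process $\mathcal P_nZ^{G_\Lambda}$ is then within $Cm^{-ks}$ of $Z$. It remains to count its Hermite terms.

By the Clark--Ocone formula, and because $\Lambda$ is downward closed, its value on $(t_l,t_{l+1}]$ is a combination of the variables $\E[H_\alpha|\cF_{t_l}]$ with $\alpha\in\Lambda$. Split the basis into three groups, according to whether the associated dyadic interval lies to the left of $t_l$, contains $t_l$ in its interior, or lies to the right. Factor $H_\alpha=H^-H^0H^+$ accordingly. The middle group has at most $kd_W(n+1)$ elements. Its span is invariant under multiplication by $\mathbf 1_{[0,t_l]}$, because this operator is self-adjoint and preserves the closed spans of the other two groups. Hence
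\[
\E[H_\alpha|\cF_{t_l}]=H^-\,\E[H^0|\cF_{t_l}]\,\E[H^+],
\]
and the middle factor is a polynomial of degree at most $m^{2k+1}$ in the coordinates of the middle group. The total number of Hermite products is therefore at most
\[
2^n\cdot\#\Lambda\cdot(m^{2k+1}+1)^{kd_W(n+1)}\le e^{Cm},
\]
and they all belong to one Hermite basis. This proves the bound on $\sigma_N(Z)$. \qed

\section{Proof of Proposition~\ref{prop:inverse}}\label{app:inverse}

The proof is by duality. Step 1 gives a basis-free criterion for a random variable to be almost orthogonal to all atoms. Step 2 replaces $Y$ by a conditionally quadratic variable $\widetilde Y$. Step 3 shows that high-frequency functions of $\widetilde Y$ meet the criterion. Step 4 finds such a function whose correlation with $F$ is $\|\Delta_\lambda(\omega g)\|_{L^2}$, up to a negligible error. Random variables may be complex-valued in this appendix.

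\subsection{Step 1 -- Coherent states}
For $z$ in the complexification of $\HH$, let $\cE(z)\eqdef\exp(W(z)-\frac12z\cdot z)$, where the product is bilinear. Then $\|\cE(z)\|_2=e^{|z|^2/2}$. Define
\[
\coh{\phi}\eqdef\sup_ze^{-|z|^2/2}\,\big|\E[\phi\,\cE(z)]\big|\le\|\phi\|_2 .
\]
This is the weighted supremum norm of the Bargmann transform of $\phi$ \cite{Bargmann}. It does not refer to a basis.

\begin{lemma}[Coherent states control all atoms]\label{lem:coh}
There is an absolute constant $\theta\in(0,1)$ such that, for every atom $A$ and every $\phi\in\mathbb D^\infty$,
\[
|\E[\phi A]|\le2\,\coh{\phi}^{\theta}\,\|\phi\|_{1,4}^{1-\theta}.
\]
\end{lemma}
\begin{proof}
Normalize so that $\|\phi\|_{1,4}=1$. Let $H=\prod_{j=1}^nh_{\alpha_j}(W(e_j))$ with all $\alpha_j\ge1$, and put $V\eqdef\prod_j(2\alpha_j)$. We bound $\E[\phi H]$ in two ways, one useful for small $V$ and one for large $V$.

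The coefficient of $z^\alpha$ in the entire function $\E[\phi\,\cE(\sum_jz_je_j)]$ is $\E[\phi H]/\sqrt{\alpha!}$. Cauchy's estimate on the torus $|z_j|=\sqrt{\alpha_j}$, together with $a!\le e\,a^{a+1/2}e^{-a}$, gives
\begin{equation}\label{eq:cauchy}
|\E[\phi H]|\le\coh{\phi}\prod_j\big(\alpha_j!\,e^{\alpha_j}\alpha_j^{-\alpha_j}\big)^{1/2}\le\coh{\phi}\,V .
\end{equation}
Next, by \cite[Theorem 2.1]{LC}, the Gaussian $L^p$ norm of $h_a$ is of order $a^{-1/4}$ for each fixed $p<2$. Also $\|h_a\|_{4/3}<\|h_a\|_2=1$ for every $a\ge1$. So there is $c>0$ with $\|h_a\|_{4/3}\le(2a)^{-c}$ for all $a\ge1$. By H\"older's inequality and independence,
\[
|\E[\phi H]|\le\|\phi\|_4\,\|H\|_{4/3}\le V^{-c}.
\]
Eliminating $V$ between the two bounds gives $|\E[\phi H]|\le\mu\eqdef\coh{\phi}^{c/(1+c)}\le1$.

If $A=\rho(W(e))$ is a ridge atom, then for every $n\ge1$,
\[
|\E[\phi A]|^2\le\sum_{a\ge0}\big|\E[\phi\,h_a(W(e))]\big|^2\le n\mu^2+n^{-1}\|D\phi\|_2^2 .
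\]
Taking $n=\lceil1/\mu\rceil$ bounds this by $3\mu$. The lemma follows with $\theta=c/(2+2c)$.
\end{proof}

For a finite-dimensional space $E\subset\HH$, let $\xi$ be the vector of Gaussian coordinates in an orthonormal basis of $E$, and let $\cG\eqdef\sigma(W(h):h\perp E)$. Call a random variable \emph{$E$-quadratic} if it is a polynomial of degree at most two in $\xi$ with $\cG$-measurable coefficients.

\begin{lemma}[Quadratic phases]\label{lem:chirp}
Let $\Phi$ be real and $E$-quadratic, with Hessian $Q$ in $\xi$. Let $P\in L^2$ be $E$-quadratic and vanish outside the event $\{\det(\mathrm{Id}+Q^2)\ge L^4\}$. Then
\[
\coh{Pe^{\ii\Phi}}\le4(\dim E+1)\,L^{-1}\|P\|_2 .
\]
\end{lemma}
\begin{proof}
For real $a,a'$ and a standard Gaussian $\xi_1$, we have $|\E e^{\ii a\xi_1^2/2+\ii a'\xi_1}|\le(1+a^2)^{-1/4}$. Given a complex vector $x$, shift $\xi$ by $\operatorname{Re}x$ and diagonalize $Q$. This gives
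\[
\big|\E[e^{\ii\Phi+x\cdot\xi}\,|\,\cG]\big|\le\det(\mathrm{Id}+Q^2)^{-1/4}\,e^{|\operatorname{Re}x|^2/2}.
\]
Take $x=z+w$ with $z,w$ in the complexification of $E$, and use $\frac12|\operatorname{Re}x|^2\le|\operatorname{Re}z|^2+|\operatorname{Re}w|^2$. On the event in the statement we obtain
\[
\big|\E[e^{\ii\Phi}\cE(w)\cE(z)\,|\,\cG]\big|\le L^{-1}e^{(|z|^2+|w|^2)/2}.
\]
Apply Cauchy's estimate in $w$, as in \eqref{eq:cauchy}. For each Hermite product $H$ of degree at most two in $\xi$ we have $V\le4$, so
\[
\big|\E[e^{\ii\Phi}H\cE(z)\,|\,\cG]\big|\le4L^{-1}e^{|z|^2/2}.
\]
Write $P=\sum_Hc_HH$ with $\cG$-measurable $c_H$. The sum has at most $(\dim E+1)^2$ terms, so $\|\sum_H|c_H|\|_2\le(\dim E+1)\|P\|_2$. A general stochastic exponential factors as $\cE(z)\cE(z')$ with $z'\perp E$, and $\cE(z')$ is $\cG$-measurable. Conditioning on $\cG$ and applying Cauchy--Schwarz finishes the proof.
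\end{proof}

\subsection{Step 2 -- A quadratic model for $Y$}
We need the conditional Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|G-\E[G|\cG]\|_{n,p}\le C_{n,p}\|\nabla_EG\|_{n,p},\qquad p\ge2,
\end{equation}
for Hilbert-valued $G$, with constants independent of $E$. For $n=0$ this is the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}, applied conditionally on $\cG$. The general case follows by induction from the identity
\[
D(G-\E[G|\cG])=\nabla_EG+\big(G'-\E[G'|\cG]\big),\qquad G'\eqdef DG-\nabla_EG.
\]

Averages of $B^{\kappa,ij}$ over intervals shrinking to $t$ converge to $B_t^{\kappa,ij}$ in $\mathbb D^\infty$. By \eqref{eq:density}, every point of $\cO$ therefore has a neighbourhood on which $p_{\Gamma^2}>0$, for some $\Gamma$ as in Proposition~\ref{prop:structure}(ii). After a finite partition of unity, we may assume that one such $\Gamma$ satisfies
\[
p_{\Gamma^2}\ge2c_*>0\quad\text{on }\operatorname{supp}\omega .
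\]
Let $\epsilon\in(0,1)$ be a constant to be chosen. For large $\lambda$, choose $m$ so that $\tau=|I|/m$ satisfies
\begin{equation}\label{eq:scale}
\epsilon/2\le\lambda\tau^\kappa\le\epsilon .
\end{equation}
Let $E$ be the space from Proposition~\ref{prop:structure}(ii), so that $\dim E\le2m$. Define
\[
Q\eqdef\E[\nabla_E^2Y|\cG],\qquad
\widetilde Y\eqdef\E[Y|\cG]+\E[\nabla_EY|\cG]\cdot\xi+\tfrac12(\xi^\top Q\xi-\operatorname{tr}Q),\qquad R\eqdef Y-\widetilde Y .
\]
The variables $R$, $\nabla_ER$ and $\nabla_E^2R$ have conditional mean zero given $\cG$, and $\nabla_E^3R=\nabla_E^3Y$. Three applications of \eqref{eq:poincare}, with Proposition~\ref{prop:structure}(i), give $R=\OD(\tau^\kappa)$. Put also
\[
\Gamma_m\eqdef c_0\tau^{1-\kappa}\sum_lQ(e_l,e_l'),\qquad S_m\eqdef m^{-1}\tau^{-2\kappa}|Q|^2 .
\]
Proposition~\ref{prop:structure} and \eqref{eq:poincare} then give, with constants independent of $\epsilon$,
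\begin{equation}\label{eq:model}
\lambda R=\OD(\epsilon),\qquad\Gamma_m=\Gamma+\OD(m^{-1/2}),\qquad S_m=\OD(1).
\end{equation}

Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. Define the $\cG$-measurable weight
\[
\chi\eqdef\Gamma_m^2\,\big(1-\vartheta(\Gamma_m/\epsilon)\big)\,\vartheta(\epsilon S_m).
\]
The function $x^2\vartheta(x/\epsilon)$ has $C^1$ norm $O(\epsilon)$. The function $1-\vartheta(\epsilon x)$ vanishes at $0$ and has derivative $O(\epsilon)$. So \eqref{eq:model} implies
\[
\|\chi e^{-\ii\zeta\lambda R}-\Gamma^2\|_{1,2}\le C(\epsilon+m^{-1/2})\qquad\text{for real }|\zeta|\le4,
\]
with $C$ independent of $\epsilon$. By \eqref{eq:density}, we can now \emph{fix} $\epsilon$ so that, for all large $\lambda$,
\begin{equation}\label{eq:elliptic}
\big|p_{\chi e^{-\ii\zeta\lambda R}}(y)\big|\ge c_*\qquad\text{for }y\in\operatorname{supp}\omega,\ |\zeta|\le4 .
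\end{equation}
From now on constants may depend on $\epsilon$. In particular, $\chi=\OD(1)$ and $m\asymp\lambda^{1/\kappa}$.

Both $\chi$ and $D\chi$ vanish outside $\Omega'\eqdef\{|\Gamma_m|\ge\epsilon,\ S_m\le2/\epsilon\}$. Let $\mu_1,\mu_2,\dots$ be the singular values of $\tau^{-\kappa}Q$. There are at most $2m$ of them. On $\Omega'$,
\[
\sum_n\mu_n\ge\Big|\sum_l\tau^{-\kappa}Q(e_l,e_l')\Big|\ge c'm,\qquad\sum_n\mu_n^2\le2m/\epsilon,
\]
where $c'\eqdef\epsilon/(|c_0|\,|I|)$. The values below $c'/4$ contribute at most $c'm/2$ to the first sum. By Cauchy--Schwarz, at least $c'^2\epsilon m/8$ of the values are therefore $c'/4$ or more. Together with \eqref{eq:scale}, this gives
\begin{equation}\label{eq:det}
\det(\mathrm{Id}+u^2Q^2)\ge e^{cm}\qquad\text{on }\Omega',\text{ for all }|u|\ge\lambda/2 .
\end{equation}

\subsection{Step 3 -- Test variables}

\begin{lemma}\label{lem:test}
Let $\|\psi\|_{L^2(\R)}\le1$, with $\widehat\psi$ supported in $\{\lambda/2\le|u|\le4\lambda\}$. For all large $\lambda$, the variable $\phi\eqdef\chi\,\psi(\widetilde Y)$ satisfies
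\[
|\E[\phi F]|\le C\min\{\sigma_N^*(F),\sigma_N^*(Z)\}+CNe^{-cm}\qquad\text{for all }N\ge1.
\]
\end{lemma}
\begin{proof}
\emph{The $L^2$ norm.} Let $\rho_\lambda(y)\eqdef\lambda/(1+\lambda^2y^2)$. The function $\psi$ is reproduced by convolution with a kernel bounded by $C\rho_\lambda$, so $|\psi|^2\le C|\psi|^2*\rho_\lambda$. Also $\rho_\lambda(y-x)\le2(1+\lambda^2x^2)\rho_\lambda(y)$. Hence, by \eqref{eq:density} and \eqref{eq:model},
\begin{equation}\label{eq:phiL2}
\E|\phi|^2\le C\,\E\big[\chi^2(1+\lambda^2R^2)\,(|\psi|^2*\rho_\lambda)(Y)\big]\le C .
\end{equation}

\emph{Polynomial bounds.} Call a family $G$ \emph{moderate} if, for all $n,p$, the quantity $\|G\|_{n,p}+\sup_t\|D_tG\|_{n,p}$ grows at most polynomially in $m$. Take the coordinates $\xi_n=W(\tilde e_n)$ in the basis of $E$ that is bounded by $C\sqrt m$. Then $Y$ and the $\xi_n$ are moderate. The property is preserved by $\partial_{\xi_n}$, by composition with a fixed function in $\Cpol$, and by sums of polynomially many terms. It is also preserved by conditioning on $\cG$, because
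\[
D_t\E[G|\cG]=\E\Big[D_tG-\sum_n\tilde e_n(t)\,\partial_{\xi_n}G\,\Big|\,\cG\Big].
\]
So $\widetilde Y$ and $\chi$ are moderate. Since $\|\widehat\psi\|_{L^1}\le C\lambda^{1/2}$, we have $\|\psi^{(j)}\|_\infty\le C_j\lambda^{j+1/2}$. Hence $\phi$ is moderate as well.

\emph{Correlation with atoms.} By Fourier inversion,
\[
\phi=\frac1{2\pi}\int\widehat\psi(u)\,\chi\,e^{\ii u\widetilde Y}\ud u,\qquad
D_t^i\phi=\frac1{2\pi}\int\widehat\psi(u)\,\big(D^i_t\chi+\ii u\chi D_t^i\widetilde Y\big)e^{\ii u\widetilde Y}\ud u .
\]
The factors in front of $e^{\ii u\widetilde Y}$ are $E$-quadratic and vanish outside $\Omega'$. By Lemma~\ref{lem:chirp} and \eqref{eq:det}, $\coh{\phi}$ and $\sup_t\coh{D_t^i\phi}$ are at most $Cm^Ce^{-cm}$. Conditioning on $\cF_t$ does not increase $\|\cdot\|_{1,4}$. It does not increase $\coh{\cdot}$ either, since $\E[\cE(z)|\cF_t]=\cE(z\mathbf 1_{[0,t]})$. So Lemma~\ref{lem:coh} applies to $\phi$ and to $Z_t^\phi=\E[D_t\phi|\cF_t]$. After decreasing $c$, we obtain
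\begin{equation}\label{eq:invisible}
|\E[\phi A]|+\sup_t\big|\E[Z_t^\phi A]\big|\le Ce^{-cm}\qquad\text{for every atom }A.
\end{equation}

\emph{Duality.} If $\|F'\|_{\mathcal A}\le N$, then \eqref{eq:phiL2} and \eqref{eq:invisible} give $|\E[\phi F]|\le C\|F-F'\|_2+CNe^{-cm}$. If $Z'$ is admissible for $\sigma_N^*(Z)$, then It\^o's isometry gives
\[
\E[\phi F]=\E[\phi]\,\E[F]+\E\int_0^TZ^\phi_t\cdot(Z_t-Z'_t)\,\ud t+\int_0^T\E[Z_t^\phi\cdot Z_t']\,\ud t .
\]
The middle term is at most $C\|Z-Z'\|_{L^2(\Omega\times[0,T])}$ by \eqref{eq:phiL2}. The other two are at most $CNe^{-cm}$ by \eqref{eq:invisible}, since the constant $1$ is an atom.
\end{proof}

\subsection{Step 4 -- Assembly}
For $\mathsf a\in\mathcal S(\R^2)$, let
\[
\Op(\mathsf a)\psi(y)\eqdef\frac1{2\pi}\int e^{\ii uy}\,\mathsf a(y,u/\lambda)\,\widehat\psi(u)\,\ud u .
\]
We use two standard facts of semiclassical calculus \cite[Chapter 4]{Zworski}. Let $\lambda\ge1$, and let $\mathsf a,\mathsf b$ range over a bounded subset of $\mathcal S(\R^2)$. First, $\Op(\mathsf a)$ is uniformly bounded on $L^2(\R)$. Second,
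\begin{equation}\label{eq:compose}
\Op(\mathsf a)\Op(\mathsf b)=\Op\Big(\sum_{j<q}\frac{(-\ii)^j}{j!\,\lambda^j}\,\partial_\zeta^j\mathsf a\;\partial_y^j\mathsf b\Big)+\lambda^{-q}\Op(\mathsf r),
\end{equation}
where $\mathsf r$ stays in a bounded subset of $\mathcal S(\R^2)$.

Choose $\beta_0,\beta\in C_c^\infty(\{1/2<|\zeta|<4\})$ with $\beta_0=1$ on $\{1\le|\zeta|\le2\}$ and $\beta=1$ on $\operatorname{supp}\beta_0$. Set
\[
\mathsf a(y,\zeta)\eqdef\beta(\zeta)\,p_{\chi e^{-\ii\zeta\lambda R}}(y).
\]
Since $\chi$ and $\lambda R$ are $\OD(1)$, \eqref{eq:density} shows that $\mathsf a$ is bounded in $\mathcal S(\R^2)$, uniformly in $\lambda$. Given $\psi_1\in L^2(\R)$, define $\psi$ by $\widehat\psi(u)=\beta(u/\lambda)\widehat\psi_1(u)$. Writing $e^{\ii u\widetilde Y}=e^{\ii uY}e^{-\ii uR}$ and using Fubini's theorem, we obtain the exact identity
\begin{equation}\label{eq:exact}
\E\big[\chi\,\psi(\widetilde Y)\,g(Y)\big]=\int g(y)\,\Op(\mathsf a)\psi_1(y)\,\ud y .
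\end{equation}
By \eqref{eq:elliptic}, $|\mathsf a|\ge c_*$ on the support of $\omega(y)\beta_0(\zeta)$. We may therefore define
\[
\mathsf b_0\eqdef\frac{\omega\beta_0}{\mathsf a},\qquad
\mathsf b_n\eqdef-\frac1{\mathsf a}\sum_{j=1}^n\frac{(-\ii)^j}{j!}\,\partial_\zeta^j\mathsf a\;\partial_y^j\mathsf b_{n-j},\qquad
\mathsf b\eqdef\sum_{n<q}\lambda^{-n}\mathsf b_n .
\]
These symbols vanish outside that support and are bounded in $\mathcal S(\R^2)$. By \eqref{eq:compose},
\[
\Op(\mathsf a)\Op(\mathsf b)=\Op(\omega\beta_0)+\lambda^{-q}\Op(\mathsf r')
\]
with $\mathsf r'$ bounded in $\mathcal S(\R^2)$.

We may assume that $\Delta_\lambda(\omega g)\ne0$. Let $\psi_0$ be this real function divided by its $L^2$ norm, and put $\psi_1\eqdef\Op(\mathsf b)\psi_0$. Then $\|\psi\|_{L^2}\le C$ and $\Op(\omega\beta_0)\psi_0=\omega\psi_0$. So \eqref{eq:exact} becomes
\[
\E\big[\chi\,\psi(\widetilde Y)\,F\big]=\|\Delta_\lambda(\omega g)\|_{L^2}+\lambda^{-q}\int g\,\Op(\mathsf r')\psi_0\,\ud y .
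\]
The last integral is bounded, because $(1+y^2)^{-n}g\in L^2$ for some $n$ and $(1+y^2)^n\mathsf r'$ is bounded in $\mathcal S(\R^2)$. Lemma~\ref{lem:test} now gives
\[
\|\Delta_\lambda(\omega g)\|_{L^2}\le C\min\{\sigma_N^*(F),\sigma_N^*(Z)\}+CNe^{-cm}+C\lambda^{-q}.
\]
Recall that $m\asymp\lambda^{1/\kappa}$. If $\lambda\ge C(\log N)^\kappa$ with $C$ large, then $Ne^{-cm}\le e^{-cm/2}\le C\lambda^{-q}$. This proves the proposition. \qed

\section{Proofs of Theorem~\ref{thm:dichotomy} and Proposition~\ref{prop:neural}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $\kappa<\infty$, then (i) follows from Theorem~\ref{thm:main}. Suppose that $\kappa=\infty$. The field $V_0$ is analytic and grows at most linearly, so its flow $\Psi_a$ is complete and analytic. Put $V_i^a\eqdef(\partial\Psi_a)^{-1}V_i\circ\Psi_a$, so that $\partial_aV_i^a=[V_0,V_i^a]$.

Almost surely, for every $r$, the function $a\mapsto[V_j,V_i^a]^\sharp_r$ is analytic on $\R$. Its $n$-th derivative at $0$ is $B_r^{n+1,ij}=0$, so it vanishes identically. Now apply the time-dependent form of \eqref{eq:pullback} to $r\mapsto J_r^{-1}V_i^{t-r}(X_r)$ on $[0,t]$. The $\ud r$ terms cancel, and $\pi$ annihilates the Stratonovich integrals as before. Hence
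\[
D_t^iY=\pi J_t^{-1}V_i(X_t)=\pi\,V_i^t(x_0).
\]
Thus $DY$ takes values in the deterministic space $E_0\subset\HH$ spanned by the $d_X$ components of $t\mapsto(V_i^t(x_0))_{i\le d_W}$. Complete an orthonormal basis of $E_0$ to one of $\HH$. Every Hermite coefficient of $Y$ that involves a new coordinate is zero. So $Y$ is a function of at most $d_X$ Wiener integrals.

Take $G$ as in \eqref{eq:lowpass}, with $\lambda=\sqrt n$ and $r>s$. The chain rule and \eqref{eq:density} give $\|G\|_{r,2}\le C\lambda^{r-s}$. The truncation $G'$ of $G$ to degrees below $n$ therefore satisfies
\[
\|F-G'\|_2\le C\lambda^{-s}+Cn^{-r/2}\lambda^{r-s}\le Cn^{-s/2}.
\]
It has at most $n^{d_X}$ terms, which proves the bound on $\sigma_N(F)$. Each component of $Z_t^{G'}$ is a polynomial of degree less than $n$ in the variables $W(h\mathbf 1_{[0,t]})$ with $h\in E_0$. Its atomic norm is thus at most $n^{d_X/2}\|Z_t^{G'}\|_2$. This proves the bound on $\sigma^*_N(Z)$.
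\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neural}]
We follow the standard method of emulating a Monte Carlo Euler scheme and freezing its samples \cite{GHJW}. Let $M=2^n$, $\delta=T/M$ and $\eta=1/100$.

By \cite[Theorem 1]{Yarotsky}, a function in the unit ball of $W^{r,\infty}([0,1]^d)$ is uniformly within $\varepsilon'$ of a ReLU network of size $C\varepsilon'^{-d/r}\log(e/\varepsilon')$. Take $r$ large and rescale. For any finite list of functions in $\Cpol$ we obtain $a>0$ with the following property. On the cube of radius $M^a$, each function is $CM^{\eta/2}$-Lipschitz and is within $M^{-3}$ of a network of size $CM^\eta$. We apply this to $f$, to the Euler map $(x,\delta,w)\mapsto x+b(x)\delta+\sum_iV_i(x)w_i$, and to
\[
\Xi(x,y)\eqdef g_0(f(x))+y\,\gamma(f(x))\,(f(x)-K)^\nu .
\]
Note that $F=\Xi(X_T,\mathbf 1_{\{Y>K\}})$.

\emph{The payoff.} Let $X'$ be the result of iterating the network for the Euler map $M$ times along the Brownian increments. For the analysis, replace the network by the exact Euler map outside the cube. Each step is then perturbed by at most $CM^{-3}$. By mean-square stability, the modified scheme stays within $CM^{-2}$ of the Euler scheme in $L^2$. The Euler scheme has uniform error $O(M^{-1/2})$ in every $L^p$. So, outside an event of probability $O(1/M)$, no argument leaves the cube and $|X'-X_T|\le CM^{(\eta-1)/2}$.

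On this good event, the network for $f$ returns $Y'$ with $|Y'-Y|\le CM^{\eta-1/2}$. Since $Y$ has a bounded density, $\min\{1,M(Y'-K)_+\}$ equals $\mathbf 1_{\{Y>K\}}$ outside an event of probability $O(M^{\eta-1/2})$. Feed this value and $X'$ into the network for $\Xi$, and clip the output to $[-M^\eta,M^\eta]$. Since $F$ has all moments, the result $F'$ satisfies
\[
\|F-F'\|_2\le CM^{2\eta-1/4}.
\]
The network for $F'$ has size at most $CM^{2+\eta}$, including the channels that carry the increments through its layers.

\emph{The hedge.} The singular part of $g$ lies in $B^{1/2}_{2,\infty}$. Applying \eqref{eq:lowpass} and Lemma~\ref{lem:time} with $\lambda=M^{1/2}$ gives $\|Z-\mathcal P_nZ\|_{\mathcal H^2_T}\le C(n+1)M^{-1/4}$. Hence $\mathcal P_nZ^{F'}$ is within $CM^{2\eta-1/4}$ of $Z$.

In \eqref{eq:simple} with $A=F'$, replace the conditional expectation by an average over $\lceil M^{3/2}\rceil$ independent copies of the increments after $t_l$. The mean-square error is at most $CM^{2\eta}\delta^{-1}M^{-3/2}\le CM^{2\eta-1/2}$. Some realization of the copies does at least as well, and we fix it. The average is then a ReLU network in $W_{t_0},\dots,W_{t_l}$, which we take as the $l$-th head. Supplying these inputs to all heads requires $O(M^2)$ lifting parameters. The indicators of the intervals $(t_l,t_{l+1}]$ are $L^2$ limits of masks with $O(1)$ parameters each.

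The resulting model has size at most $CM^{9/2+\eta}$ and error at most $CM^{2\eta-1/4}$. Since $4.51/0.23<20$, the proposition follows.
\end{proof}

\end{document}
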